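# The Joint Rules of Regular and General Erotetic Implication Are Not Recursively Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that reasons about its own inquiries needs rules saying which inferences to questions are licensed once others are. We study such rules for Inferential Erotetic Logic over classical propositional logic. Our rules are finite if–then–unless schemes with letters for statements and for questions. For evocation and strong regular implication, the relations treated by Millson (2020), we give a short list of schemes from which exactly the valid rules follow. Our main theorem is that no effective list suffices once general implication is added. The valid rules then form a $\Pi^0_1$-complete set, even with only three question letters. Validity is decidable if either kind of implication is omitted, or if "unless" clauses are forbidden. If rules may have one premise for each answer to a question, $\Pi^0_1$-completeness holds for either implication alone, without "unless" clauses. We also show that it is undecidable whether there are three questions meeting a given finite list of required and forbidden implications.

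## 1. Agents, Rules, and Inquiry

A rational inquirer raises a question because its information leaves that question open, or because answering it would help with a question it already has. It drops a question once it has the answer. Norms of this kind are called *zetetic* (Friedman, 2020). Inferential Erotetic Logic (IEL) makes them precise through the relations of evocation and erotetic implication (Wiśniewski, 1994, 2013).

Millson (2020) set out to turn these relations into a calculus for artificial agents. He treats evocation and strong *regular* implication, in which each answer to the new question settles the old one. He closes by proposing an extension to *general* implication, in which each answer need only narrow the old question down.

Two things may be asked of such a calculus. The first is that it generate the licensed inferences one at a time. Over classical propositional logic (CPL), each inference can be checked by truth tables. The calculi and procedures of Wiśniewski (2016), Millson (2019, 2020), Cordes (2021) and Leifman (2025) address this task.

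The second is that it generate the *laws* of these inferences, that is, the rules which hold whatever statements and questions are put into them. In the study of defeasible reasoning, this is what is usually meant by the logic of a relation. The systems of Kraus, Lehmann and Magidor (1990) are lists of such rules. Rational Monotony (Lehmann and Magidor, 1992) is one with an "unless" clause. An agent needs these laws whenever it reasons about a question whose answers it has not listed, or one it has yet to think of.

To our knowledge, the laws of erotetic inference have not been characterized. We establish the following for CPL.

1. The valid rules for evocation and strong regular implication have a complete calculus (Theorem 1).
2. The valid rules for the two implications together are $\Pi^0_1$-complete, so no effective calculus derives exactly them (Theorem 2).
3. The same holds for either implication alone, without "unless" clauses, if premises may be indexed by the answers to a question (Theorem 3).
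4. Without such indexing, validity is decidable as soon as we give up regular implication, general implication, or "unless" clauses (Theorem 4).

The nearest results concern inquisitive logic. Its first-order version is not recursively axiomatizable (Ciardelli and Kontinen, 2026). Neither is the schematic fragment of its propositional version, Medvedev's logic (Almeida and Knudstorp, 2026; Pawlowski, 2026). Like the last two papers, we reduce from periodic tiling. Their reductions use nested connectives applied to questions. Our rules apply no connectives to questions, and the proof of Theorem 1 shows that inquisitive entailments of this restricted form are axiomatizable. The complexity here comes from the interaction of IEL's own relations.

We define rules and their validity in §2 and give the calculus in §3. The limitative results and the decidable cases are in §4. A worked example (§5) and some open questions (§6) follow.

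## 2. Erotetic Inferences and Their Rules

Statements are formulas of CPL. A question $Q=?\{A_1,\dots,A_n\}$ has $n\ge2$ syntactically distinct statements as its *direct answers*. We write $dQ$ for the set of these, $!Q$ for their disjunction, and $?A$ for $?\{A,\neg A\}$. Direct answers need not exclude one another. A finite set of declarative premises is represented by its conjunction.

**Definition 1 (Erotetic relations).** A statement $C$ *resolves* $Q$ if it entails a member of $dQ$. It *narrows* $Q$ if it entails the disjunction of a nonempty proper subset of $dQ$.

*Evocation*, $C\rightarrowtail Q$, holds iff $C$ entails $!Q$ and does not resolve $Q$.

*Strong regular implication*, $C\mid Q\twoheadrightarrow R$, holds iff

- (i) $C\wedge{!Q}$ entails $!R$;
- (ii) $C\wedge B$ resolves $Q$ for every $B\in dR$;
- (iii) $C$ does not resolve $Q$.

*General implication*, $C\mid Q\Rightarrow R$, holds iff (i) and (iii) hold and

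- (ii′) $C\wedge B$ narrows $Q$ for every $B\in dR$.

We call $C$ the *context* and $Q$ the *implying* question. Clauses (i), (ii) and (ii′) come from IEL, and (iii) is Millson's condition of erotetic defeat. The two implications coincide when the implying question has two answers.

**Definition 2 (Rules).** *Statement terms* are built by classical connectives from statement letters, $\top$, $\bot$, and symbols $!Q$ for question letters $Q$. A *question term* is a question letter or an *explicit* term $?\{A_1,\dots,A_n\}$, where $n\geq2$ and the $A_i$ are statement terms. A *claim* has one of the forms
$$C\Vdash D,\qquad C\rightarrowtail Q,\qquad C\mid Q\twoheadrightarrow R,\qquad C\mid Q\Rightarrow R,$$
where the first expresses entailment.

A *rule* $\Phi/\Psi$ consists of finite sets of claims, its premises and its conclusions. It is *valid* if every substitution of statements and questions for letters that makes all premises true makes some conclusion true. It is *Horn* if it has at most one conclusion.

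With conclusions $\psi_0,\dots,\psi_k$, a rule reads: if $\Phi$, then $\psi_0$, unless $\psi_1$ or … or $\psi_k$. Should a substitution make two entries of an explicit term identical, we keep them distinct by prefixing double negations. This never happens for terms $?A$, which are the only explicit terms used in our lower bounds.

**Definition 3 (Models).** A *model* consists of a nonempty set $W$ of points, a subset of $W$ for each statement letter, and an indexed family of at least two subsets for each question letter. The members of the family are its *answers*, and repetitions are allowed. Connectives are read as set operations, entailment as inclusion, and $!Q$ as the union of the answers. A point is *private* to an answer if it belongs to that answer and to no other answer of the same question.

Resolving and narrowing now make sense for arbitrary subsets of $W$, and both pass to smaller sets. The next fact is immediate from the definitions.

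**Fact 1.** A set narrows $Q$ iff it is included in $!Q$ and misses the private part of some answer.

**Lemma 1.** A rule is valid iff it holds in every finite model. Hence the invalid rules are recursively enumerable.

*Proof.* A substitution instance involves finitely many atoms, whose valuations form a finite model. Conversely, given a finite model, choose satisfiable, pairwise incompatible and jointly exhaustive statements $E_w$ for $w\in W$. Represent each subset of $W$ by the disjunction of its $E_w$, distinguishing repeated answers by double negations. Every claim keeps its truth value. ∎

## 3. The Calculus $\mathsf{RC}^?$

### 3.1. Rules

The calculus handles rules without $\Rightarrow$. It uses auxiliary sequents $\Gamma\Vdash F$, where $\Gamma$ is a finite set of terms and $F$ is a term of either kind. Count a statement as its own sole answer, so that $!C=C$. The sequent is true in a model if every set that resolves all members of $\Gamma$ resolves $F$.

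This is inquisitive entailment, and most of the schemes below are adapted from inquisitive logic (Ciardelli, 2022). The letters $A_i,C,D$ range over statement terms.

**Axioms**

- (Id) $F\Vdash F$.
- (Cl) $X\Vdash D$, when the statement terms $X$ tautologically entail $D$.
- ($\bot$) $\bot\Vdash F$.
- (?R) $A_i\Vdash{?\{A_1,\dots,A_n\}}$.
- (!R) $Q\Vdash{!Q}$.

**Rules**

- (Weak) From $\Gamma\Vdash F$ infer $\Gamma,G\Vdash F$.
- (Cut) From $\Gamma\Vdash G$ and $\Gamma,G\Vdash F$ infer $\Gamma\Vdash F$.
- (?L) From $\Gamma,A_i\Vdash F$ for all $i$, infer $\Gamma,?\{A_1,\dots,A_n\}\Vdash F$.
- (!L) From $\Gamma,Q\Vdash D$ infer $\Gamma,!Q\Vdash D$.
- (Split) From $\Gamma,C\Vdash{?\{A_1,\dots,A_n\}}$ infer $\Gamma\Vdash{?\{C\to A_1,\dots,C\to A_n\}}$. Here we also allow $n=1$, reading $?\{A\}$ as $A$.
- (Ans) From $C\Vdash{?\{A_1,\dots,A_n\}}$ conclude at least one of the $C\Vdash A_i$.
- (Con) The rule with premise $\Vdash\bot$ and no conclusions.

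**Erotetic rules**

- $C\rightarrowtail Q$ iff $C\Vdash{!Q}$ and not $C\Vdash Q$.
- $C\mid Q\twoheadrightarrow R$ iff $C,Q\Vdash{!R}$ and $C,R\Vdash Q$ and not $C\Vdash Q$.

Each biconditional abbreviates finitely many rules. A rule is *derivable* if it follows truth-functionally from finitely many instances of these schemes.

### 3.2. Soundness and completeness

**Theorem 1.** A rule without $\Rightarrow$ is valid iff it is derivable in $\mathsf{RC}^?$.

*Proof.* For the soundness of Split, intersect a set resolving $\Gamma$ with $C$. For !L, apply the premise to each singleton of a set resolving $\Gamma$ and $!Q$. The other schemes are immediate.

Suppose $\rho$ is not derivable. By compactness, some truth assignment $v$ to claims and sequents satisfies every instance of the schemes and falsifies $\rho$. Write $\Gamma\Vdash_vF$ if $v$ makes the sequent true. We consider only terms over the letters of $\rho$. By the erotetic rules, it suffices to build a finite model that agrees with $v$ on all such sequents.

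*Statements.* Treat the symbols $!Q$ as atoms. Let $V$ be the finite set of valuations satisfying every $D$ with $\Vdash_vD$, and let $[D]\subseteq V$ be the truth set of $D$. By Cl, Cut and Split, $X\Vdash_vD$ iff $[\bigwedge X]\subseteq[D]$. Hence $V\ne\emptyset$ by Con. Put $[\Gamma]=\bigcap_{G\in\Gamma}[!G]$. Then !R and !L give
$$\Gamma\Vdash_vD\quad\text{iff}\quad[\Gamma]\subseteq[D].\tag{1}$$

*Prime sets.* Call $\Gamma$ *prime* if $\Gamma\Vdash_v{?\{A_1,\dots,A_n\}}$ always implies $\Gamma\Vdash_vA_i$ for some $i$. Each $\{C\}$ is prime by Ans. If $\Gamma$ is prime, so is $\Gamma\cup\{D\}$. Indeed, from $\Gamma,D\Vdash_v{?\{A_1,\dots,A_n\}}$, Split and primeness give some $\Gamma\Vdash_vD\to A_i$.

Fix one statement term for each subset of $V$. A *state* consists of one of these terms together with a set of question letters. Let $\mathcal G$ be the finite set of prime states. It has at least two members, since $V\neq\emptyset$.

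*The model.* Put
$$W=V\times\mathcal G\times\{0,1\},\qquad \|D\|=[D]\times\mathcal G\times\{0,1\},\qquad s_g=[g]\times\{g\}\times\{0,1\}.$$
A *pair* is either $(\{D\},\|D\|)$ or $(g\cup\{D\},s_g\cap\|D\|)$ with $g\in\mathcal G$. In every pair $(\Gamma,s)$, the set $\Gamma$ is prime and $s$ projects onto $[\Gamma]$.

Interpret a statement letter $p$ by $\|p\|$. Give a question letter $Q$ the following answers:

- each $s$ belonging to a pair $(\Gamma,s)$ with $\Gamma\Vdash_vQ$;
- each singleton in $\|!Q\|$;
- two copies of $\emptyset$.

By !R and (1), their union is $\|!Q\|$. So every statement term $D$ denotes $\|D\|$. We claim that for every pair $(\Gamma,s)$ and term $F$,
$$s\text{ resolves }F\quad\text{iff}\quad\Gamma\Vdash_vF.\tag{2}$$

For statements and explicit questions this follows from (1), primeness and ?R. For a question letter $F$, right to left holds by construction. Conversely, let $s$ resolve $F$. If $s$ is empty, then $\Gamma\Vdash_v\bot$, and so $\Gamma\Vdash_vF$. Otherwise $s$ has at least two points, so $s\subseteq s'$ for a pair $(\Gamma',s')$ with $\Gamma'\Vdash_vF$. If that pair is $(\{E\},\|E\|)$, then $\Gamma\Vdash_vE$ by (1). If it is $(g\cup\{E\},s_g\cap\|E\|)$, then $(\Gamma,s)$ must be of the second kind with the same $g$, and again $\Gamma\Vdash_vE$. In both cases Weak and Cut give $\Gamma\Vdash_vF$.

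*Sequents.* Both in the model and under $v$, an explicit question on the left can be replaced by its answers one at a time, and statements on the left can be conjoined. So let $\Gamma=\{C\}\cup\Lambda$, where $\Lambda$ is a set of question letters.

Suppose $\Gamma\Vdash_vF$. A set resolving all of $\Gamma$ lies in an intersection $s$ of $\|C\|$ with one answer from each member of $\Lambda$. Either $s$ has at most one point, or it belongs to a pair $(\Delta,s)$. In the first case $s$ resolves $F$, because $[\Gamma]\subseteq[!F]$. In the second, (2) gives $\Delta\Vdash_vG$ for all $G\in\Gamma$. Hence $\Delta\Vdash_vF$, and $s$ resolves $F$ by (2).

Suppose $\Gamma\nVdash_vF$. Choose a state $g=\{C'\}\cup\Lambda$ with $[C']\subseteq[C]$ minimal subject to $g\nVdash_vF$. If $g\Vdash_v{?\{A_1,\dots,A_n\}}$, then ?L and Cut give $g,A_i\nVdash_vF$ for some $i$. Minimality yields $[C']\subseteq[A_i]$. Thus $g$ is prime. By (2), $s_g$ resolves every member of $\Gamma$ but not $F$. ∎

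## 4. Main Results

A regular implication supplies a map from the answers of one question to those of another. The failure of a general implication can guarantee that every answer has a private point, and this makes such maps rigid. We use the two effects to build a grid.

### 4.1. Three questions make a grid

A *domino system* $\mathcal D=(T,M_1,M_2)$ is a finite set of tiles with two binary relations. Let $M_0$ be identity on $T$, and put $v_0=(0,0)$, $v_1=(1,0)$, $v_2=(0,1)$. A *tiling* is a map $\tau:\mathbb Z^2\to T$ with $(\tau(z),\tau(z+v_i))\in M_i$ for all $z$ and $i$. It is *periodic* if it factors through $\mathbb Z_m^2$ for some $m\geq1$. We need one outside result.

**Fact 2** (Gurevich and Koryakov, 1972; see Börger, Grädel and Gurevich, 1997, and Jeandel, 2010). The set of domino systems with a periodic tiling is $\Sigma^0_1$-complete. No decidable set contains all these systems while excluding all systems with no tiling.

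Let $\Pi$ be the set of the six orderings $ijk$ of $0,1,2$. Take statement letters $c_\pi$ for $\pi\in\Pi$, letters $t_a,u_a$ for $a\in T$, and two more letters $p,r$. Define six *cases*:
$$K_{ijk}=c_{ijk}\wedge\bigvee_{a}t_a\wedge\bigvee_{a}u_a\wedge\bigwedge_{(a,b)\notin M_i}\neg(t_a\wedge u_b).$$
Let $K_{i**}$ be the disjunction of the two cases with first index $i$. Define $K_{*j*}$ and $K_{**k}$ likewise, and let $K$ be the disjunction of all six.

This arrangement is the Thomsen figure, the classical expression of commutativity in web geometry and conjoint measurement (see Krantz et al., 1971). Kühne and Yashfe (2022) use related configurations of partitions to encode groups. Here we cannot assume that questions are partitions.

**Definition 4 (Grid).** A model, finite or infinite, is a *$\mathcal D$-grid* if its questions $Q,R,S$ satisfy the following.

- (G1) Every answer of $Q$, $R$ and $S$ has a private point in every $K_\pi$.
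- (G2) For $i,j,k\in\{0,1,2\}$ there are maps $f_i:dQ\to dR$, $g_j:dR\to dS$ and $h_k:dS\to dQ$ such that always
$$A\cap K_{i**}\subseteq f_i(A),\qquad B\cap K_{*j*}\subseteq g_j(B),\qquad E\cap K_{**k}\subseteq h_k(E).$$
- (G3) Each $t_a$ has a constant truth value on $A\cap K$ for each $A\in dQ$. Each $u_a$ has a constant truth value on $B\cap K$ for each $B\in dR$.

**Lemma 2.** If there is a $\mathcal D$-grid, then $\mathcal D$ has a tiling. If $Q$ has finitely many answers in the grid, say $n$, then there is a tiling of period $n!$.

*Proof.* Let $ijk\in\Pi$, and let $x\in K_{ijk}$ be private to $A\in dQ$. By (G2), $x$ lies in $f_i(A)$, hence in $g_jf_i(A)$, hence in $h_kg_jf_i(A)$. Since $x$ is private, this last answer is $A$. Arguing in the same way from $R$ and $S$, we get
$$h_kg_jf_i=\mathrm{id},\qquad f_ih_kg_j=\mathrm{id},\qquad g_jf_ih_k=\mathrm{id}.$$
So all nine maps are bijections. Comparing the cases $ijk$ and $jik$ gives
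$$g_jf_i=h_k^{-1}=g_if_j\qquad(i\ne j).$$
In particular $g_1=g_0f_1f_0^{-1}$ and $g_2=g_0f_2f_0^{-1}$. Substituting these in $g_1f_2=g_2f_1$ yields
$$f_1f_0^{-1}f_2=f_2f_0^{-1}f_1.$$
Therefore the permutations $e_1=f_0^{-1}f_1$ and $e_2=f_0^{-1}f_2$ of $dQ$ commute.

Every answer meets $K$, and $K$ entails both $\bigvee t_a$ and $\bigvee u_a$. By (G3) we can choose tiles $\lambda(A)$ for $A\in dQ$ and $\mu(B)$ for $B\in dR$ with
$$A\cap K\subseteq t_{\lambda(A)},\qquad B\cap K\subseteq u_{\mu(B)}.$$
A point of $A\cap K_{i**}$ lies in $f_i(A)$, so the last conjunct of its case gives $(\lambda(A),\mu(f_iA))\in M_i$. For $i=0$ this says $\mu f_0=\lambda$. For $i=1,2$ it therefore says $(\lambda(A),\lambda(e_iA))\in M_i$.

Fix $A_0\in dQ$. Since $e_1$ and $e_2$ commute, $\tau(x,y)=\lambda(e_1^xe_2^yA_0)$ is a tiling. If $|dQ|=n$, then $e_1^{n!}=e_2^{n!}=\mathrm{id}$. ∎

**Definition 5 (The rule $\rho_{\mathcal D}$).** Let $i,j,k$ range over $\{0,1,2\}$, $a$ over $T$, $\pi$ over $\Pi$, and $P$ over $\{Q,R,S\}$. The premises of $\rho_{\mathcal D}$ are:

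- (P1) $K_{i**}\mid R\twoheadrightarrow Q$, $\quad K_{*j*}\mid S\twoheadrightarrow R$, $\quad K_{**k}\mid Q\twoheadrightarrow S$;
- (P2) $K\mid{?p}\twoheadrightarrow Q$, $\quad K\mid{?(t_a\leftrightarrow p)}\twoheadrightarrow Q$, $\quad K\mid{?p}\twoheadrightarrow R$, $\quad K\mid{?(u_a\leftrightarrow p)}\twoheadrightarrow R$;
- (P3) $K_\pi\mid P\twoheadrightarrow P$.

Its conclusions are the eighteen claims $K_\pi\mid P\Rightarrow{?r}$.

The letter $p$ keeps the premises (P2) undefeated when a tile is used nowhere or everywhere.

**Lemma 3.** Every countermodel to $\rho_{\mathcal D}$ is a $\mathcal D$-grid in which $K\subseteq{!Q}$.

*Proof.* Clause (ii) of (P1) gives (G2). By clause (ii) of (P2), both $p$ and $t_a\leftrightarrow p$ are constant on each $A\cap K$ with $A\in dQ$. Hence so is $t_a$. The same argument applies to $R$ and $u_a$, which gives (G3).

Clause (i) of $K\mid{?p}\twoheadrightarrow Q$ gives $K\subseteq{!Q}$. By (G2), also $K\subseteq{!R}$ and $K\subseteq{!S}$.

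Now consider the false claim $K_\pi\mid P\Rightarrow{?r}$. Its clause (i) holds trivially, and its clause (iii) holds by (P3). So (ii′) fails, and some subset of $K_\pi$ does not narrow $P$. That subset lies in $!P$. By Fact 1 it meets the private part of every answer of $P$, which is (G1). ∎

**Lemma 4.** If $\mathcal D$ has a periodic tiling, then $\rho_{\mathcal D}$ has a finite countermodel in which $Q,R,S$ are partitions.

*Proof.* Let $\tau$ tile $\mathbb Z_m^2$, where we may take $m\ge2$. Put
$$W=\Pi\times\mathbb Z_m^2\times\{0,1\}\times\{0,1\}.$$
The answers of each question are indexed by $\mathbb Z_m^2\times\{0,1\}$. The point $(ijk,z,\delta,\varepsilon)$ belongs to exactly

- the answer $(z,\delta)$ of $Q$;
- the answer $(z+v_i,\delta)$ of $R$;
- the answer $(z+v_i+v_j,\delta)$ of $S$.

The letters true at this point are $c_{ijk}$, $t_{\tau(z)}$ and $u_{\tau(z+v_i)}$, together with $p$ if $\delta=1$ and $r$ if $\varepsilon=1$. Since $\tau$ is a tiling, $K_\pi$ is the set of all points with first coordinate $\pi$.

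Each question partitions $W$, and each answer meets each case. So clause (i) holds in every premise, clause (iii) holds in (P1), and all of (P3) is true.

For clause (ii) of (P1), note that on $K_{i**}$ the index of the $R$-answer is obtained from that of the $Q$-answer by adding $v_i$. On $K_{*j*}$ we pass from $R$ to $S$ by adding $v_j$. On $K_{**k}$ we pass from $S$ to $Q$ by subtracting $v_i+v_j$, which depends only on $k$.

Each answer of $Q$ fixes $p$ and the $t_a$, and each answer of $R$ fixes $p$ and the $u_a$. Changing $\delta$ reverses $p$, $t_a\leftrightarrow p$ and $u_a\leftrightarrow p$. So (P2) is true.

Finally, $K_\pi\wedge r$ meets the private part of every answer of $Q$, $R$ and $S$. By Fact 1, every conclusion is false. ∎

### 4.2. Non-axiomatizability

**Theorem 2.** The set of valid rules is $\Pi^0_1$-complete. This remains so for rules whose claims are all of the forms $\twoheadrightarrow$ and $\Rightarrow$, and whose question terms are three letters and yes–no questions.

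*Proof.* Lemma 1 gives the upper bound. By Lemmas 1–4, $\rho_{\mathcal D}$ is valid iff $\mathcal D$ has no periodic tiling. Apply Fact 2. ∎

Thus every sound calculus with a recursively enumerable set of derivable rules omits some valid rule. A calculus can still generate exactly the individual inferences of both kinds. But its admissible if–then–unless rules are then $\Pi^0_1$-complete, however the calculus is designed.

The obstacle survives changes to the underlying logic.

**Corollary 1.** Replace CPL by any language with a two-valued semantics, classical connectives and infinitely many inequivalent statements. Admit all finite questions and any chosen class of infinite ones, reading the disjunctions in Definition 1 as unions of truth sets. Then validity of rules is undecidable. If the semantics is compact, the valid rules are not recursively enumerable. These assertions, and Theorem 2, also hold if clause (iii) is deleted from both implications.

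*Proof.* An infinite Boolean algebra has partitions of every finite size, so finite models can be realized as in Lemma 1. Hence $\rho_{\mathcal D}$ is invalid if $\mathcal D$ has a periodic tiling. By Lemmas 2 and 3, it is valid if $\mathcal D$ has no tiling. Fact 2 gives undecidability.

If the semantics is compact, then in any counterexample finitely many answers of $Q$ cover $K$. Every answer has a private point in $K$, so these are all the answers. Hence $\rho_{\mathcal D}$ is again valid iff $\mathcal D$ has no periodic tiling.

Without clause (iii), the conclusions in Lemmas 3 and 4 still fail through (ii′), and both proofs go through. ∎

There is also a consequence for an agent that must devise its own auxiliary questions. A *specification* is a finite list of required and forbidden implications of the two kinds. Its statements are fixed formulas of CPL, and its only unknowns are three questions.

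**Corollary 2.** It is undecidable whether a specification has a solution. No computable function of a solvable specification bounds the number of answers needed in a solution.

*Proof.* Regard the statement letters of $\rho_{\mathcal D}$ as atoms. For each nonempty set $Y$ of their valuations, let $D_Y$ define $Y$. Form a specification by requiring the premises, forbidding the conclusions, and conjoining $D_Y$ to every context.

A solution, restricted to the valuations satisfying $D_Y$, is a finite countermodel to $\rho_{\mathcal D}$. Conversely, take a finite countermodel and let $Y$ be the set of valuations its points realize. Using fresh atoms, partition $D_Y$ into satisfiable statements $E_w$, each entailing the literals true at $w$. The construction of Lemma 1 then gives a solution.

So $\mathcal D$ has a periodic tiling iff one of finitely many computable specifications is solvable. By Lemma 2, a computable bound on the number of answers would give a computable bound on the period. Both assertions now follow from Fact 2. ∎

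So far each rule has had a fixed number of premises. Erotetic calculi often use rules with a premise for each direct answer, as three of Millson's four erotetic rules do. A single device of this sort already defeats axiomatization.

**Definition 6 (Indexed claims).** The *indexed claim* $C\mid Q\rhd R$ says that $C\mid{?A}\twoheadrightarrow R$ for every $A\in dQ$.

Since $?A$ has two answers, the meaning is the same with $\Rightarrow$ in place of $\twoheadrightarrow$.

**Theorem 3.** If indexed claims are allowed, validity of Horn rules with three question letters is $\Pi^0_1$-complete for $\twoheadrightarrow$ alone, and also for $\Rightarrow$ alone.

*Proof.* Lemma 1 extends to indexed claims. Let $\sigma_{\mathcal D}$ have as premises (P2), the claims (P1) and (P3) with $\rhd$ replacing $\twoheadrightarrow$, and $K\mid P\rhd P$ for $P\in\{Q,R,S\}$. Its conclusion is $K\mid{?p}\twoheadrightarrow{?r}$. Once the indexed claims are unfolded, every implying question has two answers. So the rule can be read with either implication.

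In the model of Lemma 4, each answer and its complement meet every case. Within the context of a premise, each answer of the implied question lies in a single cell of the implying partition. So all premises of $\sigma_{\mathcal D}$ hold. Its conclusion fails, since $r$ does not fix $p$.

Conversely, take a finite model of the premises. From $K\mid P\rhd P$, the answers of $P$ cover $K$, and any two of them are equal or disjoint on $K$. From $K_\pi\mid P\rhd P$, each answer meets each case. Keep one answer from each class of answers equal on $K$. Then (G1) holds, and (G3) follows from (P2) as before.

For $A\in dQ$, the nonempty set $A\cap K_{i**}$ meets some $B\in dR$. It resolves $?B$, so it is included in $B$. This defines $f_i$, and the maps $g_j,h_k$ are obtained in the same way. Lemma 2 now gives a periodic tiling.

Hence $\sigma_{\mathcal D}$ is valid iff $\mathcal D$ has no periodic tiling. ∎

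### 4.3. The decidable cases

We return to the rules of Definition 2 and show that Theorem 2 needs both implications as well as the "unless" clauses.

**Theorem 4.** Validity is decidable for each of the following classes:

- (a) rules without $\twoheadrightarrow$;
- (b) rules in which at most one question letter serves as the implying question of a $\Rightarrow$-claim among the conclusions.

Class (b) includes all Horn rules, all rules without $\Rightarrow$, and all rules with one question letter.

*Proof.* Unfold Definition 1 and choose a clause to fail in each conclusion. A failure of (ii), with context $C$, implying question $P$ and implied question $P'$, can be expressed with a fresh statement letter $b$: the set $b$ resolves $P'$, but $C\wedge b$ does not resolve $P$. A failure of (ii′) is expressed likewise, with "narrow" as the last verb.

So a rule is invalid iff one of finitely many computable systems of conditions has a finite model. The conditions have these forms:

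1. $C$ is empty, or $C$ is nonempty;
2. $C$ resolves $P$, or $C$ does not resolve $P$;
3. $C$ does not narrow $P$;
4. $C\cap B$ narrows $P$ for every answer $B$ of $P'$;
5. $C\cap B$ resolves $P$ for every answer $B$ of $P'$.

We turn any finite model of such a system into one with a computably bounded number of points. This suffices, since a third copy of an answer never affects a condition.

**(a)** Here form 5 is absent. For each condition "$C$ resolves $P$", *mark* a witnessing answer. Count all answers of explicit terms as marked. For each letter $P$, let $U_P$ be the set of points in at least one unmarked answer, and $O_P$ the set of points in at least two.

Let $\mathfrak B$ be the Boolean algebra generated by the statement letters, the marked answers and all $U_P,O_P$. Its number $n$ of atoms is computably bounded. The *type* of an unmarked answer is the set of atoms it meets.

Put $N=2^n$ and $M=2nN+1$. Replace each atom $\alpha$ by $\{\alpha\}\times\mathbb Z_M\times\{1,\dots,N\}$, and transfer all members of $\mathfrak B$ accordingly. For each letter $P$ and atom $\alpha\subseteq U_P$, partition $\{1,\dots,N\}$ into nonempty sets $L_{\alpha,\theta}$, one for each type $\theta\ni\alpha$ of an unmarked answer of $P$. Replace the unmarked answers of type $\theta$ by the $M$ answers
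$$A_{\theta,k}=\bigcup_{\alpha\in\theta}\{\alpha\}\times I_{\alpha,k}\times L_{\alpha,\theta}\qquad(k\in\mathbb Z_M),$$
where $I_{\alpha,k}=\{k,k+1\}$ if $\alpha\subseteq O_P$, and $I_{\alpha,k}=\{k\}$ otherwise.

This preserves $U_P$, $O_P$ and the types that occur. Each new answer has fewer than $M$ points, while each atom has at least $M$. So forms 1 and 2 are preserved.

The private part of a marked answer is the same member of $\mathfrak B$ as before. The private part of an unmarked answer is what remains after removing $O_P$ and the marked answers of $P$. So the atoms it meets depend only on the answer's type. By Fact 1, a member of $\mathfrak B$ narrows a question in the new model iff it did in the old. This preserves form 3, and form 4 for marked $B$.

It remains to check form 4 for a new unmarked $B$. The set $C\cap B$ meets the same atoms as it does for an old answer of the same type, so it lies in $!P$. If all answers of $P$ are marked, these atoms determine that it narrows $P$. Otherwise $P$ has at least $M$ answers. Their private parts are pairwise disjoint, and $C\cap B$ is too small to meet them all.

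**(b)** Let $\mathfrak B$ be generated by the statement letters and the sets $!P$. We will preserve which of its members are empty. That preserves form 1, and it preserves form 3 whenever $P$ is explicit or $C\not\subseteq{!P}$.

The other conditions of form 3 concern a single letter $Q$. They say that every answer of $Q$ has a private point in each of $C_1,\dots,C_\ell$. If $\ell=0$, treat $Q$ like the other letters below, and use no marked answers or blocks.

For each member of $\mathfrak B$ that resolves $Q$, mark an answer containing it. For each member that narrows $Q$, mark an answer whose private part it misses. Let $U$ be the union of the unmarked answers of $Q$, and let $\mathfrak B'$ be generated by $\mathfrak B$, $U$ and the marked answers.

Duplicating points affects no condition, so we may use as many copies as we need. Choose a set $W_0$ with exactly $\ell+2$ points from each atom of $\mathfrak B'$. For each $x\in W_0\cap U$, choose an unmarked answer containing $x$ and form $|W_0|+1$ *blocks*
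$$\{x,y_1,\dots,y_\ell\},$$
where $y_h\in C_h$ is private to that answer. Take all the $y$'s, over all blocks, to be distinct and outside $W_0$. Let $W_1$ be the union of $W_0$ and the blocks. Its size is computably bounded. The *trace* of a set is its intersection with $W_1$.

Let $\mathcal F$ consist of the sets $D\cap E$, where $D\in\mathfrak B$ and $E$ is $W$, a marked answer, a block, or a singleton in $W_1$. Define a model on $W_1$ as follows.

- Statement letters denote their traces.
- The answers of $Q$ are the blocks and the traces of the marked answers.
- The answers of any other letter $P$ are two copies of $\emptyset$ and the traces of the members of $\mathcal F$ that resolved $P$.

Each $!P$ now denotes its trace, and $W_1$ meets every atom of $\mathfrak B'$. So emptiness is preserved as promised.

*Claim.* If $s\in\mathcal F$ resolved or narrowed a question term, its trace does the same in the new model.

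For explicit terms this is immediate. For letters other than $Q$, resolving holds by construction, and narrowing holds because there is an empty answer.

Suppose $s$ resolved $Q$. If $s\in\mathfrak B$, it has a marked witness. Otherwise it lies in a marked answer, a block, or a singleton of $W_1\cap{!Q}$. In each case its trace lies in a new answer.

Suppose $s$ narrowed $Q$. A marked witness still works, because the blocks cover the trace of $U$. There is a marked witness if $s\in\mathfrak B$ or if all answers are marked. In the remaining case there are more than $|W_0|$ blocks. The trace of $s$ has at most $|W_0|$ points, since the traces of marked answers lie in $W_0$. So it misses the private part of some block. This proves the claim.

Every new answer is the trace of a member of $\mathcal F$ included in an old answer of the same question. Also, $\mathcal F$ contains $\mathfrak B$ and is closed under intersection with its members. The claim therefore preserves forms 4 and 5 and the positive conditions of form 2.

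Suppose $C$ did not resolve $P$. Then $C$ is nonempty, so its trace has at least $\ell+2$ points and fits in no block or singleton. Any remaining new answer of $P$ is the trace of a member of $\mathfrak B'$ that resolved $P$. That member does not include $C$, so its trace does not include the trace of $C$.

Finally, each block has the private point $y_h$ in $C_h$. For a marked answer, the old private points in $C_h$ form a nonempty member of $\mathfrak B'$, disjoint from $U$. So $W_0$ contains one of them, and it remains private. Thus form 3 is preserved too. ∎

## 5. Example

An agent wants to know which switch is on ($Q$) and can see which lamp is lit ($R$). Under hypothesis $C$ about the wiring, the lamp identifies the switch. The same holds under hypothesis $D$. The agent knows only $C\vee D$. May it reason by cases and conclude $C\vee D\mid Q\twoheadrightarrow R$?

In general it may not. We have both
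$$(p\leftrightarrow q)\mid{?p}\twoheadrightarrow{?q}\qquad\text{and}\qquad(p\leftrightarrow\neg q)\mid{?p}\twoheadrightarrow{?q},$$
but not $\top\mid{?p}\twoheadrightarrow{?q}$. The two hypotheses match lamps with switches in different ways.¹

The inference is safe when the hypotheses overlap enough. Write $E$ for $C\wedge D$. The following rule is valid.

> **If** $C\mid Q\twoheadrightarrow R$, $\ D\mid Q\twoheadrightarrow R$, $\ E\mid R\twoheadrightarrow Q$, $\ E\rightarrowtail Q$ and $E\rightarrowtail R$,
> **then** $C\vee D\mid Q\twoheadrightarrow R$,
> **unless** $E\mid Q\Rightarrow{?r}$ or $E\mid R\Rightarrow{?r}$.

To see this, suppose the premises hold and neither exception does. As in Lemma 3, every answer of $Q$ and $R$ has a private point in $E$. The first two premises give maps $f_C,f_D:dR\to dQ$, and the third gives $g:dQ\to dR$. Following private points shows that both $f_C$ and $f_D$ are inverse to $g$. So they are equal, which gives clause (ii) on $C\vee D$. Clauses (i) and (iii) follow from the first two premises.

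Here two cases force two matchings to agree. In Lemma 2, six cases force two permutations to commute, and that is enough to encode a computation.

¹ This pair of questions also shows that the soundness direction of Theorem 2 in the author's manuscript of Millson (2020) needs a restriction. With empty axiom defeater sets, his calculus derives the sequent from $?p$ to $?q$ by evoking $?q$, weakening on the left and expanding the defeater set. No sequent in this derivation is defeated. Our results use only his semantic definitions.

## 6. Conclusion

Over CPL, a zetetic agent can check any single erotetic inference. It can also be given every if–then–unless law of evocation and strong regular implication, and it can decide every unindexed Horn law of all three relations. It cannot be given a sound effective system containing all the if–then–unless laws of the two implications together. Nor can it always determine whether auxiliary questions of a specified kind exist. The extension Millson proposed is therefore harmless for individual inferences and decisive for their laws.

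Several questions remain. One question letter gives decidability and three give undecidability, and we have not settled the case of two. We have not determined the exact complexity of the classes in Theorem 4. It would also be useful to have a calculus like $\mathsf{RC}^?$ for the Horn laws of both implications, since an automated inquirer could use those laws in full.
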